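# Consistent and Scalable Estimation of Binary Crossed Random Effects Models with Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for large crossed random effects data treat the set of observed cells as uninformative, although customers choose what to rate and the choice can depend on the rating. We study binary regression with two crossed random effects when the chance of observing a cell depends on its response through two unknown matrices of bounded rank. There is no instrument and no validation sample. For analytic links we give a necessary and sufficient condition for consistent estimation: the link must not be a ratio of finite rank kernels, and at least one factor must have a diverging number of observations per level. The probit link qualifies and the logit link does not. Under this condition any fixed accuracy is attained at nearly linear cost. For the probit model with a fixed mechanism of any rank, we also estimate individual success probabilities at the rate that is optimal under uniform sampling, up to logarithms.

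## 1 Introduction

In this paper we determine when a binary crossed random effects model can be estimated from data that are missing not at random. There are $R$ customers, $C$ items and about $N\ll RC$ observed responses $Y_{ij}$. Bellio et al. (2025) fit the probit model to such data by a composite likelihood whose cost per iteration is $O(N)$. They condition on the set of observed cells, as do the scalable methods of Ghosh et al. (2022) and Papaspiliopoulos et al. (2023). The likelihood theory of Jiang (2025) also takes the design as given.

In electronic commerce that assumption is doubtful. Some customers report mainly when pleased and others mainly when annoyed, and items differ in the same way. Such behaviour adds an arbitrary row term and an arbitrary column term to the log odds of the observed responses. It can create or reverse the apparent effect of any customer or item predictor, and the bias does not shrink as $N$ grows. Bellio et al. (2025, §2.1) raise the issue and set it aside on the grounds that it cannot be addressed without external information.

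We show that for the probit model a rank restriction is enough. We allow one unknown matrix of observation probabilities for the successes and another for the failures. Their entries are of a common order and their rank is bounded, but the bound can be any number. They may depend in any way on the predictors and the random effects. We prove that the success probabilities are then determined by the data, even among competing explanations that follow no regression model at all. For the logit link, selection of rank two can turn the data into pure noise.

Our main result, Theorem 2, characterizes both the links and the sample sizes that permit consistent estimation. The sample size condition is $N/\min(R,C)\to\infty$, so one factor may have a bounded number of observations per level. This is the shape of the Stitch Fix data in Bellio et al. (2025), with about 7 ratings per customer and 1400 per item. Theorems 3 and 4 give convergence rates.

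Marlin & Zemel (2009) and Hernández-Lobato et al. (2014) fit models in which the chance of observing a rating depends on its value, in the latter case through customer and item parameters. They do not study identification. Much of the theory for matrix completion ties the observation pattern to the signal or to latent factors, rather than to the realized noisy response. See Ma & Chen (2019), Agarwal et al. (2021), Bhattacharya & Chatterjee (2021) and Chen et al. (2026).

The closest results allow dependence on the response itself. Jin et al. (2022) use instrumental covariates. Li et al. (2024) and A et al. (2025) take the observation probability to be a cell-specific constant times one function of the response that is common to all cells. Their constants need not have low rank, so their class and ours are not nested. For binary data, however, their mechanism shifts every log odds by the same amount, and that shift is not identified.

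Li et al. (2023) let each of a fixed set of outcomes censor itself and use the other outcomes as shadow variables, in the sense of d'Haultfœuille (2010). Their conditional independence assumption fails when each customer has a reporting bias related to that customer's random effect. We need no such exclusion restriction.

## 2 Estimation with Informative Missingness

### 2.1 Preliminaries

Row $i$ has features $s_i$ and column $j$ has features $t_j$. These are independent random samples from two fixed distributions on unit cubes, and they are known for all rows and columns. The predictor is $x_{ij}=x(s_i,t_j)\in\mathbb R^p$, where $x$ is a known Lipschitz function with first component $1$ and $\mathrm E(x_{ij}x_{ij}^{\mathrm T})$ is positive definite. The effects $a_i$ and $b_j$ are random samples from two unknown distributions with variances $\sigma_A^2$ and $\sigma_B^2$, independent of each other and of the features. Put
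$$
P_{ij}=F(\eta_{ij}),\qquad \eta_{ij}=x_{ij}^{\mathrm T}\beta+a_i+b_j .
$$
The link $F$ is a known real analytic distribution function, and is therefore strictly increasing. The probit model has $F=\Phi$. The parameter is $\theta=(\beta^{\mathrm T},\sigma_A^2,\sigma_B^2)^{\mathrm T}$.

Let $Z_{ij}=1$ if $Y_{ij}$ is observed and $Z_{ij}=0$ otherwise. The selection mechanism is a pair $\pi=(\pi^0,\pi^1)$ of $R\times C$ matrices. They may be random and may depend in any way on all of the features and effects. Given the features, the effects and $\pi$, the pairs $(Y_{ij},Z_{ij})$ are independent with
$$
\mathrm{pr}(Y_{ij}=1)=P_{ij},\qquad \mathrm{pr}(Z_{ij}=1\mid Y_{ij}=y)=\omega\pi^y_{ij},\qquad \omega=N/(RC).
$$
Here $N$ is a known nominal sample size. We label the factors so that $C\le R$, and we assume that $R\le N\le RC$ and $C\to\infty$. The class $\mathcal M(k,B)$ consists of the models that satisfy two conditions.

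1. $\|\beta\|\le B$, and the effects have mean zero, densities at most $B$ and fourth moments at most $B$.
2. $\pi^0$ and $\pi^1$ have rank at most $k$ and entries in $[1/B,B]$.

Normal effects are allowed but not required. The expected number of observations is between $N/B$ and $BN$. Cell $(i,j)$ reveals the value $y$ with probability $\omega\Lambda^y_{ij}$, where
$$
\Lambda^1_{ij}=\pi^1_{ij}P_{ij},\qquad \Lambda^0_{ij}=\pi^0_{ij}(1-P_{ij}). \tag{1}
$$
The data depend on $(P,\pi)$ only through $\Lambda=(\Lambda^0,\Lambda^1)$. We write $\langle\cdot\rangle$ for the average over cells and set $\mathcal D(\Lambda,\tilde\Lambda)=\langle|\Lambda^0-\tilde\Lambda^0|+|\Lambda^1-\tilde\Lambda^1|\rangle$.

### 2.2 Identification

Call $F$ *rational* if on some open rectangle
$$
F(a+b)=H(a,b)/A(a,b), \tag{2}
$$
where $A$ has no zeros, and $A$ and $H$ are finite sums of products $f(a)g(b)$ of continuous functions. The logit link is rational because it equals $e^ae^b/(1+e^ae^b)$. Lemma S2 shows that the probit and complementary log-log links are not.

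To see why this matters, take the logit link with bounded effects and $x_{ij}=(1,s_i^{\mathrm T},t_j^{\mathrm T})^{\mathrm T}$. The rank two mechanism $\pi^1=c(1+e^{-\eta})$, $\pi^0=c(1+e^{\eta})$ gives $\Lambda^0=\Lambda^1=c$ for every $\theta$. The rank one mechanism $\pi^1=ce^{-\eta/2}$, $\pi^0=ce^{\eta/2}$ gives $\Lambda^0=\Lambda^1=c/\{2\cosh(\eta/2)\}$, so that with symmetric effects even the sign of $\beta$ is lost. The next theorem rules out such examples for every link that is not rational.

**Theorem 1.** *Suppose that $F$ is not rational. For all $\epsilon>0$, $k$ and $B$ there are $\delta>0$ and $n_0$ such that, under condition 1 and for $\min(R,C)\ge n_0$, the matrix $P$ has the following property with probability at least $1-\epsilon$. Let $\pi$ and $\tilde\pi$ be any mechanisms satisfying condition 2, and let $\tilde P$ be any matrix with entries in $[0,1]$. If $\Lambda$ and $\tilde\Lambda$ are formed from $(P,\pi)$ and $(\tilde P,\tilde\pi)$ by (1), then*
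$$
\mathcal D(\Lambda,\tilde\Lambda)\le\delta\quad\text{implies}\quad\langle|P-\tilde P|\rangle\le\epsilon .
$$

The proof is in §S1 of the Supplementary Material. A second explanation of the same data would express part of $P$ as a ratio of two low rank matrices, and such ratios make a certain determinant vanish. Since $\tilde P$ is unrestricted, selection can be removed before any regression model is fitted.

### 2.3 Consistent and scalable estimation

**Theorem 2.** *The following statements are equivalent.*

*(a) For all $k$ and $B$ there are estimators $\hat\theta$ with $\sup_{\mathcal M(k,B)}\mathrm{pr}(\|\hat\theta-\theta\|>\epsilon)\to0$ for every $\epsilon>0$.*

*(b) The link $F$ is not rational and $N/\min(R,C)\to\infty$.*

*Under (b), for all $\epsilon$, $k$ and $B$ there is a randomized algorithm with expected cost $O(N+C\log C)$ such that $\sup_{\mathcal M(k,B)}\mathrm{pr}(\|\hat\theta-\theta\|>\epsilon)\le\epsilon$ for all large $N$.*

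The proof is in §§S2–S3. The cost is $O(N)$ when $C=N^\kappa$ with $\kappa<1$. Letting $1/\epsilon$, $k$ and $B$ grow slowly gives one estimator that is consistent over every class, at a cost larger by an arbitrarily slowly growing factor. When $N/C$ stays bounded, mechanisms of rank one already prevent consistent estimation of the intercept and of both variances.

If rows have a bounded number of observations then $\Lambda$ itself cannot be estimated. The algorithm instead imitates a random subtable of $\Lambda$ of fixed size. After thinning the data it takes four steps.

1. Group the columns into a bounded number of classes, using pairs of observations that share a row.
2. Estimate the distribution over rows of $s_i$ and of the class totals of $\Lambda$, by matching generating functions of the row counts.
3. Draw $q$ rows from that distribution and $q$ columns at random. Fit (1) to the resulting $q\times q$ table, with $\tilde\pi$ satisfying condition 2 and $\tilde P$ unrestricted.
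4. Regress the truncated values $F^{-1}(\tilde P_{ij})$ on the predictors by least squares to get $\hat\beta$. Take $\hat\sigma_A^2$ and $\hat\sigma_B^2$ to be the mean squares of the row means and of the column means of the residuals.

### 2.4 Convergence rates

A common goal is to estimate $P_{ij}$ for a given customer and item. Even under uniform sampling the error cannot be $o_p\{(R/N)^{1/2}\}$. We now nearly attain that rate for the probit model under selection of any rank.

Suppose that $x$ is a polynomial, so that the matrix $(\eta_{ij})$ has rank at most some known $h$. Put
$$
K=\lceil(\log N)^{h+1}\rceil,\qquad \delta_N=(KR\log N/N)^{1/2}.
$$
Let $X^y_{ij}=Z_{ij}1\{Y_{ij}=y\}$, and let $\hat\Lambda^y$ be the rank $2K$ approximation to $X^y/\omega$ given by the randomized singular value decomposition described in §S2.

Label the target cell $(1,1)$. For an integer $m$ define the following vectors in $\mathbb R^{3^m}$:
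$$
v_i=\bigotimes_{l=1}^m(1,\Lambda^1_{il},\Lambda^0_{il}),\qquad w^y=\partial v_1/\partial\Lambda^y_{11}\quad(y=0,1).
$$
For a finite set $T\subset\{2,3,\dots\}$, call $(m,T)$ a *certificate* if the $v_i$ with $i\in T$ are linearly independent and their span $\mathcal L$ contains $v_1$ but not $w^1$. We prove that a certificate exists in a large enough table, and that every certificate gives
$$
P_{11}=\frac{\Lambda^1_{11}\,\mathrm{dist}(w^1,\mathcal L)}{\Lambda^1_{11}\,\mathrm{dist}(w^1,\mathcal L)+\Lambda^0_{11}\,\mathrm{dist}(w^0,\mathcal L)} . \tag{3}
$$
This formula involves neither the mechanism, nor its rank, nor the link.

To estimate $P_{11}$, replace $\Lambda$ by $\hat\Lambda$ and run through the pairs $(m,T)$ in any fixed order. Write $\varsigma(V)=\min_{\|u\|=1}\|Vu\|$, and let $\hat v_T$ be the matrix with columns $\hat v_i$ for $i\in T$. Stop at the first pair with
$$
\varsigma(\hat v_T,\hat v_1)\le\delta_N^{1/2}<\varsigma(\hat v_T,\hat w^1), \tag{4}
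$$
and evaluate (3). Return $1/2$ if the search first reaches a pair that does not fit in the table, or if the ratio is undefined.

**Theorem 3.** *Let $F=\Phi$, let $x$ be a polynomial, and let conditions 1 and 2 hold with sub-Gaussian effects. Suppose that $\pi^y_{ij}=(r_i^y)^{\mathrm T}c_j^y$ with $r_i^y,c_j^y\in\mathbb R^k$, where the $(s_i,a_i,r_i^0,r_i^1)$ and the $(t_j,b_j,c_j^0,c_j^1)$ are independent random samples from two distributions that do not change with $N$. If $\delta_N\to0$, then for any given cell*
$$
\hat P_{ij}-P_{ij}=O_p(\delta_N).
$$
*The cost is $O_p(NK\log N)$ once and $O_p(K)$ for the cell. No estimator has error $o_p\{(R/N)^{1/2}\}$, even if it is known that $\pi^0_{ij}=\pi^1_{ij}=1$ for all cells.*

The proof is in §S4. The dependence of $r_i^y$ on $(s_i,a_i)$ and of $c_j^y$ on $(t_j,b_j)$ is unrestricted, and no smoothness or genericity is assumed of it.

## 3 Application to Separable Selection

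When $k=1$, every customer and every item has one propensity for reporting successes and another for reporting failures. In this case no search is needed, and we also get a rate for $\theta$.

Take $x_{ij}=(1,s_i^{\mathrm T},t_j^{\mathrm T})^{\mathrm T}$, as in the Stitch Fix model of Bellio et al. (2025), and suppose that $|\eta_{ij}|\le L$. Truncate the entries of $\hat\Lambda$ to $[0,B]$. Let $\hat q=(\hat q_{lm})$, indexed by the six pairs $l\ne m$ in $\{1,2,3\}$, be a unit vector minimizing
$$
\sum_{i=1}^R\Bigl(\sum_{l\ne m}q_{lm}\hat\Lambda^1_{il}\hat\Lambda^0_{im}\Bigr)^2 .
$$
This is a $6\times6$ eigenvector problem. Put
$$
U_i=\hat\Lambda^1_{i1}(\hat q_{12}\hat\Lambda^0_{i2}+\hat q_{13}\hat\Lambda^0_{i3}),\qquad
V_i=\hat\Lambda^0_{i1}(\hat q_{21}\hat\Lambda^1_{i2}+\hat q_{31}\hat\Lambda^1_{i3}).
$$
Truncate $U_i/(U_i+V_i)$ to $[\Phi(-L),\Phi(L)]$, using $1/2$ if it is undefined, and apply $\Phi^{-1}$ to get $\hat\eta_{i1}$. Exchanging rows and columns gives estimates $\hat\eta'_{1j}$ for the first row. Apply step 4 of §2.3 to the whole table $\hat\eta_{i1}+\hat\eta'_{1j}-\hat\eta_{11}$. Because this table is additive, that step costs $O(R+C)$.

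**Theorem 4.** *Under the assumptions of Theorem 3 and of this section, $\hat\theta-\theta=O_p(\delta_N)$.*

The proof is also in §S4.

## 4 Discussion

Some restriction on the mechanism is unavoidable. With bounded effects and unrestricted rank, the choice $\pi^1=c/P$ and $\pi^0=c/(1-P)$ removes all information for every link. Bounded rank is thus a real assumption, although it requires no additional data. We also require observation probabilities of a common order, which is a stronger balance condition than that of Bellio et al. (2025). Our impossibility results use bounded effects, and we do not claim them when the effects are known to be normal.

The results are asymptotic and we have not studied them numerically. The constants in Theorem 2 are very large, and those in Theorem 3 depend on the mechanism. Since the probit and logit links are close outside the tails, we expect large constants once $k\ge2$. The estimator of §3 is the natural one to try in practice. Confidence intervals and the optimal rate for $\theta$ remain open.

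We end with the sources of some ideas. That response-dependent sampling preserves a logistic model is familiar from Prentice & Pyke (1979). Miao et al. (2016) find a contrast between probit and logit *selection* models for a normal outcome. In fixed effects panels it is the logit link that is favoured (Chamberlain, 2010). Fitting a vanishing polynomial and then differentiating it, which underlies (3), is the device of Vidal et al. (2005). Our proof of Theorem 2 uses within-row pairs as in Cao et al. (2023), degree trimming as in Feige & Ofek (2005), partitions in the spirit of Frieze & Kannan (1999), and a second moment comparison as in Mossel et al. (2015).

## Supplementary Material

### S1 Proof of Theorem 1

Let $M=2^m$. For an $M\times m$ matrix $P$, let $\Delta_m(P)$ be the determinant of the $M\times M$ matrix with entries $\prod_{l\in S}P_{il}$, indexed by $i\le M$ and $S\subset\{1,\dots,m\}$.

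**Lemma S1.** *Let $A$ and $H$ be $M\times m$ matrices with entries in $[-1,1]$ whose ranks sum to at most $\kappa$, where $2^m>(m+1)^\kappa$. There is a constant $c_m$, depending only on $m$, such that for every $P$ with entries in $[0,1]$,*
$$
|\Delta_m(P)|\prod_{i,l}|A_{il}|\le c_m\sum_{i,l}|A_{il}P_{il}-H_{il}| .
$$

*Proof.* Let $D(H,A)$ be the determinant with entries $\prod_{l\in S}H_{il}\prod_{l\notin S}A_{il}$. Row $i$ of $(A,H)$ is a fixed linear function of some $u_i\in\mathbb R^\kappa$. So column $S$ of the determinant lists the values at $u_1,\dots,u_M$ of a polynomial of degree at most $m$ in $\kappa$ variables. Such polynomials form a space of dimension at most $(m+1)^\kappa<M$, and hence $D(H,A)=0$. Replacing each $H_{il}$ by $A_{il}P_{il}$ changes $D$ to $\Delta_m(P)\prod A_{il}$. The claim follows because $D$ is Lipschitz on the cube. ∎

**Lemma S2.** *(i) If $F$ is not rational, then for every $m$ and every matrix $(o_{il})$ the function $\Delta_m\{F(a_i+b_l+o_{il})\}$ is nonzero for almost all $(a,b)\in\mathbb R^{M+m}$.*

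*(ii) If $b_1,\dots,b_m$ are linearly independent over $\mathbb Q$, then no nonzero real polynomial in $\Phi(a+b_1),\dots,\Phi(a+b_m)$ vanishes for all $a$.*

*(iii) The probit and complementary log-log links are not rational.*

*Proof.* Call $b\in\mathbb R^m$ free if the $M$ functions $F_S(a)=\prod_{l\in S}F(a+b_l)$ are linearly independent. Equivalently, $\Delta_m\{F(a_i+b_l)\}\ne0$ for some $a_1,\dots,a_M$. By analyticity, if one $b\in\mathbb R^m$ is free then almost all are.

(i) Suppose that $m\ge1$ is the least dimension with no free vector. Fix a free $(b_1,\dots,b_{m-1})$ and let $b_m=b$ vary. The Gram matrix of the $F_S$ on $[0,1]$ is singular and continuous in $b$. On an interval where its rank is maximal it has a continuous unit null vector $q(b)$. Then $F(a+b)A=H$, where
$$
A(a,b)=\sum_S q_{S\cup\{m\}}(b)F_S(a),\qquad H(a,b)=-\sum_S q_S(b)F_S(a),
$$
and the sums run over $S\subset\{1,\dots,m-1\}$. If $A(\cdot,b)$ vanished identically then so would $H(\cdot,b)$, forcing $q(b)=0$. So $A\ne0$ on a rectangle and $F$ is rational, a contradiction.

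Hence for every $m$ we can choose $b$ so that all $M$ vectors $(b_l+o_{il})_{l\le m}$ are free. As $a_i$ varies, row $i$ of the determinant then spans $\mathbb R^M$. Choosing each row outside the span of the earlier ones makes the determinant nonzero. An analytic function that is not identically zero is nonzero almost everywhere.

(ii) Let $n_1,\dots,n_m$ be nonnegative integers with sum $n$. As $a\to-\infty$, the product $\prod_l\Phi(a+b_l)^{n_l}$ is asymptotic to a positive constant times
$$
|a|^{-n}\exp\Bigl(-na^2/2-a\sum_l n_lb_l\Bigr).
$$
For two different exponent vectors the ratio of these expressions tends to $0$ or $\infty$. So one monomial dominates any nonzero polynomial.

(iii) Suppose that (2) holds. After shrinking the rectangle and rescaling $A$ and $H$, Lemma S1 shows that for large $m$ the function $\Delta_m\{F(a_i+b_l)\}$ vanishes on an open set. It then vanishes everywhere, so no $b\in\mathbb R^m$ is free. For the probit link this contradicts (ii). For $F(a)=1-\exp(-e^a)$, the $F_S$ have the same span as the functions $\exp(-e^a\sum_{l\in S}e^{b_l})$, and these are independent for almost all $b$. ∎

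*Proof of Theorem 1.* In this proof products of matrices are entrywise. Let $\xi=|\Lambda^0-\tilde\Lambda^0|+|\Lambda^1-\tilde\Lambda^1|$ and
$$
A=(\tilde\pi^0\pi^1-\tilde\pi^1\pi^0)/B^2,\qquad H=\tilde\pi^1(\tilde\pi^0-\pi^0)/B^2 .
$$
Both $A$ and $H$ have rank at most $2k^2$ and entries in $[-1,1]$. From (1),
$$
B^2(AP-H)=\tilde\pi^0(\Lambda^1-\tilde\Lambda^1)+\tilde\pi^1(\Lambda^0-\tilde\Lambda^0),
$$
$$
\pi^1\tilde\pi^0(P-\tilde P)=\Lambda^1\tilde\Lambda^0-\tilde\Lambda^1\Lambda^0-B^2A\tilde P(1-P).
$$
Therefore
$$
|AP-H|\le\xi,\qquad |P-\tilde P|\le B^4(\xi+|A|). \tag{5}
$$

Fix $m$ with $2^m>(m+1)^{4k^2}$. Sample $M$ rows and $m$ columns uniformly with replacement. Let $\psi(t)$ be the probability, given $P$, that the sampled subtable of $P$ has $|\Delta_m|\le t$. Two applications of Jensen's inequality show that the product of the $|A_{il}|$ over the subtable has mean at least $\langle|A|\rangle^{Mm}$. Lemma S1 and (5) now give
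$$
\langle|A|\rangle^{Mm}\le\psi(t)+c_mMm\langle\xi\rangle/t\qquad(t>0). \tag{6}
$$

The quantity $\psi(t)$ depends on $P$ alone. By condition 1, for every $L>0$,
$$
\mathrm E\,\psi(t)\le\frac{M^2+m^2}{\min(R,C)}+\frac{(M+m)B}{L^4}+B^{M+m}\sup_o\mathrm{vol}\bigl[(a,b)\in[-L,L]^{M+m}:|\Delta_m\{F(a_i+b_l+o_{il})\}|\le t\bigr],
$$
where $o$ ranges over a compact set containing all possible values of $(x_{il}^{\mathrm T}\beta)$. The supremum tends to zero with $t$. Indeed, if $t_n\to0$ and $o_n\to o$, then the upper limit of the corresponding sets lies in the zero set for $o$, which is null by Lemma S2(i).

By Markov's inequality we can therefore choose $t$ and $n_0$ so that $\psi(t)$ is as small as we wish with probability at least $1-\epsilon$. Choosing $\delta$ small and using (5) and (6) completes the proof. ∎

### S2 Proof that (b) implies (a) in Theorem 2

For matrices, $\|\cdot\|$ is the operator norm and $\sigma_K(\cdot)$ is the $K$th singular value. We use Theorem 1.2 of Halko et al. (2011) in the following form. Let $A$ have smaller dimension $n$, and let $2\le K\le n/2$. Multiplying $2K$ Gaussian vectors alternately by $A$ and $A^{\mathrm T}$, $O(\log n)$ times, and then orthonormalizing gives a matrix $Q$ with
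$$
\mathrm E\|A-QQ^{\mathrm T}A\|\le2\sigma_{K+1}(A). \tag{7}
$$

**Thinning.** Let $n=\lceil\max(1/\omega,C^{1/2})\rceil$. Then $n\le C$, $n\to\infty$ and $R/n\ge\min(N/C,C^{1/2})/2\to\infty$. Keep the first $n$ columns and the first $dn$ rows, and retain each observation in them with probability $1/(\omega n)$. A cell of the reduced table now reveals $y$ with probability $\Lambda^y_{ij}/n$.

In this section $\Lambda$ is the reduced $dn\times2n$ matrix $(\Lambda^0,\Lambda^1)$, with columns indexed by $u=(j,y)$. Limits are taken as $\min(n,d)\to\infty$ and are uniform over $\mathcal M(k,B)$. At the end $d$ is fixed at a large constant. Calculations about counts are conditional on the features, the effects and $\pi$.

**Step 1.** For $u\ne v$ let $G_{uv}$ count the rows whose retained observations are exactly $u$ and $v$, and put $G_{uu}=0$. We regard $G$ as a multigraph with degrees $D_u=\sum_vG_{uv}$. Form $\tilde G$ by deleting all edges at vertices with $D_u>2Bd$.

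Let $w_i$ be the probability that row $i$ has no retained observation, so that $e^{-2B}\le w_i\le1$ for $n\ge2B$. Put
$$
W=\Lambda^{\mathrm T}\mathrm{diag}(w)\Lambda/(dn^2).
$$
The entries of $W$ and of $\mathrm EG/d$ lie in $[0,B^2/n]$. If $u$ and $v$ belong to different columns then $\mathrm EG_{uv}/d=W_{uv}\{1+O(1/n)\}$. It follows that $\|\mathrm EG/d-W\|=O(1/n)$.

**Lemma S3.** $\|\tilde G/d-W\|=o_p(1)$.

*Proof.* For sign vectors $z$ and $z'$, the form $z^{\mathrm T}Gz'$ is a sum of $dn$ independent terms in $[-2,2]$. By Hoeffding's inequality, all $16^n$ such forms are within $5nd^{1/2}$ of their means with probability tending to one. Each $D_u$ is a sum of independent indicators with mean at most $Bd$. So trimming changes the entries by a total of at most $4\sum_u|D_u-\mathrm ED_u|=O_p(nd^{1/2})$. Hence
$$
\sup_{z\in[-1,1]^{2n}}|z^{\mathrm T}(\tilde G-\mathrm EG)z|=O_p(nd^{1/2}). \tag{8}
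$$

Fix $T>1$. The number of edges inside a set of $s\le n/T^2$ vertices is a sum of independent indicators with mean at most $B^2ds^2/n$. By Chernoff's bound it exceeds $\ell=eB^2ds/T$ with probability at most $(Ts/n)^\ell\le(s/n)^{\ell/2}$. There are at most $(2en/s)^s$ sets of size $s$, and
$$
\sum_{s\ge1}\bigl(2eT^{2-eB^2d/T}\bigr)^s\to0 .
$$
So with probability tending to one, every set $S$ of at most $n/T^2$ vertices contains a vertex whose degree within $S$ is at most $2eB^2d/T$. Removing such vertices one at a time writes the restriction $\tilde G_S$ as $J+J^{\mathrm T}$, where $J\ge0$ has row sums at most $2eB^2d/T$ and column sums at most $2Bd$. The Schur test gives $\|\tilde G_S\|\le cdT^{-1/2}$, with $c$ depending only on $B$.

For a unit vector $z$, let $S=\{u:|z_u|>Tn^{-1/2}\}$ and $S'=\{u:|z_u|>T^2n^{-1/2}\}$. Then $|S|\le n/T^2$ and $\sum_{u\in S'}|z_u|\le n^{1/2}/T^2$. We split $z^{\mathrm T}(\tilde G-\mathrm EG)z$ into four parts.

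- Terms with neither index in $S'$ total $T^4O_p(d^{1/2})$, uniformly in $z$, by (8).
- The other terms of $\tilde G$ with both indices in $S$ total at most $cdT^{-1/2}$ in absolute value.
- Terms of $\tilde G$ with one index in $S'$ and one outside $S$ total at most $4Bd/T$.
- The other terms of $\mathrm EG$ total at most $3B^2d/T^2$.

Divide by $d$, take the limit, and then let $T\to\infty$. ∎

Fix an integer $K\ge2$ and apply (7) to $\tilde G$. Replace each row of $n^{1/2}\tilde GQ/d$ by the nearest point of a fixed $K^{-1/2}$-net of the ball of radius $2B^2$, and call the result $V$. Put two columns in the same class if their rows $(j,0)$ of $V$ agree and their rows $(j,1)$ agree. The number $g$ of possible classes depends only on $K$ and $B$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{2n}$ that averages within classes, separately for each $y$.

**Lemma S4.** *For every $\delta_1>0$ there is a $K$ such that $\mathrm E\,\mathcal D(\Lambda,\Lambda\Pi)\le\delta_1$ for all large $n$ and $d$.*

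*Proof.* The rows of $n^{1/2}WQ$ lie in the ball above. By Lemma S3, $\|n^{-1/2}V-WQ\|_F\le(2/K)^{1/2}+o_p(1)$. Since $\Pi V=V$ and $W$ is symmetric,
$$
\|(I-\Pi)W\|\le(2/K)^{1/2}+\|(I-QQ^{\mathrm T})\tilde G\|/d+o_p(1).
$$
We have $\|W\|_F\le2B^2$. So by (7) and Lemma S3, the middle term has conditional mean at most $4B^2K^{-1/2}+o_p(1)$. Also
$$
\|\Lambda(I-\Pi)\|^2/(dn^2)\le e^{2B}\|(I-\Pi)W(I-\Pi)\| .
$$
For large $K$ the left side is therefore as small as we wish, with probability as near one as we wish.

To pass to the Frobenius norm, round $(s_i,a_i)$ to a finite grid in the formula for $P_{ij}$, keep $\pi$ unchanged, and let $\Lambda^*$ be the result of (1). By condition 1 and the uniform continuity of $F$, a suitable grid makes $\mathrm E\|\Lambda-\Lambda^*\|_F^2/(dn^2)$ as small as we wish. The rank of $\Lambda^*$ is at most $K_1$, equal to $2k$ times the size of the grid. Projecting onto the column space of $\Lambda^*$ and onto its complement gives
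$$
\|\Lambda(I-\Pi)\|_F\le K_1^{1/2}\|\Lambda(I-\Pi)\|+\|\Lambda-\Lambda^*\|_F .
$$
Choose the grid first and then $K$. Since $\mathcal D(\Lambda,\Lambda\Pi)\le2B$, the bound in probability gives the bound in mean. ∎

**Step 2.** For classes $\mathcal C_1,\dots,\mathcal C_g$, some of which may be empty, put $\lambda_{ihy}=n^{-1}\sum_{j\in\mathcal C_h}\Lambda^y_{ij}$. Let $\nu$ be the empirical distribution of $(s_i,\lambda_i)$ over the $dn$ rows. It is supported on a fixed compact box. Let $\mathcal W$ be the Wasserstein distance for the $\ell_1$ metric on that box.

**Lemma S5.** *For fixed $g$ and $\delta_1>0$, one can compute in expected time $O(dn)$ a distribution $\hat\nu$ with $\mathrm E\,\mathcal W(\hat\nu,\nu)\le\delta_1$ for all large $n$ and $d$.*

*Proof.* Consider the functions $f(s)\exp(-z^{\mathrm T}\lambda)$, where $f$ is a monomial and $z\in[0,1]^{2g}$ has rational entries. Their integrals determine all moments, and so determine a distribution on the box. By weak compactness there are finitely many of these functions and a $\tau>0$ such that agreement of their integrals to within $3\tau$ implies $\mathcal W\le\delta_1/2$.

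Let $n_{ihy}$ count the retained observations of row $i$ that lie in class $h$ and have value $y$. For a fixed partition, independence over cells gives
$$
\mathrm E\prod_{h,y}(1-z_{hy})^{n_{ihy}}=\prod_h\prod_{j\in\mathcal C_h}\Bigl(1-n^{-1}\sum_yz_{hy}\Lambda^y_{ij}\Bigr)=\exp(-z^{\mathrm T}\lambda_i)+O(1/n).
$$
Estimate each integral by the average over rows of $f(s_i)\prod_{h,y}(1-z_{hy})^{n_{ihy}}$. The $dn$ terms are independent and lie in $[0,1]$. By Hoeffding's inequality, the chance of an error above $\tau$ for any of the $g^n$ partitions is $O\{g^n\exp(-dn\tau^2)\}\to0$. This covers the partition chosen from the data.

Fix a grid in the box so fine that rounding to it changes each of the finitely many functions by at most $\tau$. Let $\hat\nu$ be a distribution on the grid that minimizes the largest discrepancy from the estimates. This is a linear program of fixed size. With probability tending to one the minimum is at most $2\tau$, and then $\hat\nu$ and $\nu$ agree to within $3\tau$. Finally, $\mathcal W$ is bounded. ∎

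**Step 3.** Draw $(\tilde s_i,\tilde\lambda_i)$ from $\hat\nu$ for $i\le q$, and draw columns $J_1,\dots,J_q$ uniformly, all independently. Define
$$
\hat\Lambda^y_{il}=n\tilde\lambda_{ihy}/|\mathcal C_h|\qquad(J_l\in\mathcal C_h).
$$
For the analysis, couple each $(\tilde s_i,\tilde\lambda_i)$ optimally with $(s_{I_i},\lambda_{I_i})$, where $I_i$ is a uniformly distributed row. The indices $I_i$ and $J_l$ are independent of the features and effects, and they have no repetitions with probability tending to one. On that event they select a $q\times q$ model $(P^\circ,\pi^\circ,\Lambda^\circ)$ that satisfies conditions 1 and 2.

The factor $n/|\mathcal C_h|$ cancels $\mathrm{pr}(J_l\in\mathcal C_h)$. Lemmas S4 and S5 therefore give
$$
\mathrm E\,\mathcal D(\hat\Lambda,\Lambda^\circ)\le2\delta_1,\qquad \mathrm E\|\tilde s_i-s_{I_i}\|_1\le\delta_1. \tag{9}
$$

Given $\epsilon_1>0$, take $\delta$ and $q\ge n_0$ from Theorem 1. Fix a finite set of $q\times q$ pairs $(\tilde P,\tilde\pi)$, with $\tilde\pi$ satisfying condition 2, whose images under (1) are $\delta/3$-dense among all such images. Select the pair whose image $\tilde\Lambda$ is nearest to $\hat\Lambda$. If $\mathcal D(\hat\Lambda,\Lambda^\circ)\le\delta/3$ then $\mathcal D(\tilde\Lambda,\Lambda^\circ)\le\delta$. So by (9) and Theorem 1,
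$$
\mathrm{pr}(\langle|\tilde P-P^\circ|\rangle>\epsilon_1)\le\epsilon_1+6\delta_1/\delta+o(1). \tag{10}
$$

**Step 4.** Let $\tilde\eta$ be $F^{-1}(\tilde P)$ truncated to $[-L,L]$, and let $\tilde x_{il}=x(\tilde s_i,t_{J_l})$. Apply step 4 of §2.3 to these values.

If that step were applied to the true values $(\eta^\circ,x^\circ)$, it would be consistent as $q\to\infty$, uniformly under condition 1, by Chebyshev's inequality. Near the limit, its output is a uniformly Lipschitz function of averages of pairwise products of these values, of their row means and of their column means. By the Cauchy–Schwarz inequality it is therefore enough to make $\langle(\tilde\eta-\eta^\circ)^2\rangle$ and $\langle\|\tilde x-x^\circ\|^2\rangle$ small with high probability.

The second quantity is controlled by (9). For the first, truncating $\eta^\circ$ has mean square error at most $\mathrm E(\eta_{ij}^4)/L^2$. The truncated $F^{-1}$ is bounded and uniformly continuous on $[0,1]$, so (10) controls the rest.

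Given $\epsilon$, choose in order $L$, $\epsilon_1$, $(\delta,q)$, $\delta_1$, $K$, the constants of Lemma S5, and $d$. Then $\mathrm{pr}(\|\hat\theta-\theta\|>\epsilon)\le\epsilon$ for all large $N$. Thinning has expected cost $O(N)$. The matrix $G$ has $O(n)$ nonzero entries, so step 1 costs $O(n\log n)$, and the later steps cost $O(n)$. Letting $\epsilon$ decrease slowly with $N$ gives (a). ∎

### S3 Proof that (a) implies (b) in Theorem 2

In both constructions all slopes are zero and the effects are uniform on $[-\tau,\tau]$.

**Rational links.** Let (2) hold near $(a_0,b_0)$. Changing signs if necessary, we have $0<H<A$ there. For small $\tau$, let $A_{ij}$ and $H_{ij}$ be the values at $(a_0+a_i,b_0+b_j)$, and let $\tilde A_{ij}$ and $\tilde H_{ij}$ be the values at $(a_0+\tau+a_i,b_0+b_j)$. The intercepts $a_0+b_0$ and $a_0+b_0+\tau$ give $P=H/A$ and $\tilde P=\tilde H/\tilde A$. With entrywise products and a small $c>0$, take
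$$
\pi^1=cA\tilde H,\quad \pi^0=cA(\tilde A-\tilde H),\qquad \tilde\pi^1=c\tilde AH,\quad\tilde\pi^0=c\tilde A(A-H).
$$
Both models lie in one class $\mathcal M(k,B)$. Both have $\Lambda^1=cH\tilde H$ and $\Lambda^0=c(A-H)(\tilde A-\tilde H)$. The data have the same distribution under two different intercepts, so (a) fails.

**Bounded $N/C$.** Suppose that $N/C\le D$ along a subsequence. There $\omega^2RC\le D^2$ and $\omega\to0$. Let $\beta_0\in\{0,1\}$, and put $P_1(a,b)=F(\beta_0+a+b)$ and $P_0=1-P_1$.

A positive continuous function on a square can be made doubly stochastic by multiplying it by positive continuous functions of each argument (Knopp & Sinkhorn, 1968). So there are such functions $r_y$ and $c_y$ for which $K_y(a,b)=r_y(a)c_y(b)P_y(a,b)$ has mean one over either argument. Take the rank one mechanism $\pi^y_{ij}=r_y(a_i)c_y(b_j)/2$.

If $\max P_y/\min P_y=\gamma$, then $r_y(a)=1/\mathrm E_b\{c_y(b)P_y(a,b)\}$ varies by a factor of at most $\gamma$, and so does $c_y$. Hence $\max K_y/\min K_y\le\gamma^3$. Writing $u_y=K_y-1$, it follows that $u=\max_y\sup|u_y|\to0$ as $\tau\to0$.

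Let $\mathbb Q$ be the distribution under which each cell independently reveals $0$ or $1$, each with probability $\omega/2$. Let primes denote an independent copy of the effects, and put $\bar u=(u_0+u_1)/2$. The chi-squared divergence of the data from $\mathbb Q$ satisfies
$$
1+\chi^2=\mathrm E\prod_{i,j}(1+\omega\Psi_{ij})\le\mathrm E\exp\Bigl(\omega\sum_{i,j}\Psi_{ij}\Bigr),
$$
where
$$
\Psi_{ij}=\frac12\sum_yu_y(a_i,b_j)u_y(a_i',b_j')+\frac{\omega}{1-\omega}\bar u(a_i,b_j)\bar u(a_i',b_j').
$$
For $\omega\le1/2$ we have $|\Psi_{ij}|\le2u^2$. Also $\Psi_{ij}$ has mean zero given the row variables, and mean zero given the column variables.

Symmetrizing first over rows and then over columns bounds the right side by $\mathrm E\exp(4\omega z^{\mathrm T}\Psi z')$, where $z$ and $z'$ are vectors of independent signs. Since $\cosh t\le\exp(t^2/2)$, replacing them in turn by standard normal vectors can only increase this. Thus
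$$
1+\chi^2\le\mathrm E\det(I-16\omega^2\Psi^{\mathrm T}\Psi)^{-1/2}\le(1-64D^2u^4)^{-1/2}
$$
whenever $64D^2u^4<1$.

For a small fixed $\tau$, the four models with $\beta_0\in\{0,1\}$ and half-width $\tau$ or $\tau/2$ are therefore all within total variation distance $1/10$ of $\mathbb Q$. They lie in one class $\mathcal M(1,B)$. So none of $\beta_0$, $\sigma_A^2$ and $\sigma_B^2$ can be estimated consistently. ∎

### S4 Proofs of Theorems 3 and 4

**Lemma S6.** *Under the assumptions of Theorem 3, $\langle(\hat\Lambda^y-\Lambda^y)^2\rangle=O_p(\delta_N^2)$. The same bound holds for the average over any given row or column, and for any given cell.*

*Proof.* The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$
\mathrm{pr}(\|X^y-\omega\Lambda^y\|\ge t)\le2R\exp\{-t^2/(2B\omega R+2t/3)\}.
$$
Since $\omega R\ge N/R\gg\log N$, we get $(RC)^{-1/2}\|X^y/\omega-\Lambda^y\|=O_p\{(R\log N/N)^{1/2}\}$.

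Fourier inversion gives $\sup|\Phi^{(n)}|\le n^{n/2}$. So the Taylor polynomial of $\Phi$ of degree $n-1$ has error at most $(e|\eta|n^{-1/2})^n$ at $\eta$. With probability tending to one, $\max|\eta_{ij}|=O\{(\log N)^{1/2}\}$, and then some $n=O(\log N)$ makes every error at most $1/N$. Using this polynomial in (1) gives a matrix $\Lambda^*$ within $B/N$ of $\Lambda^y$ in each entry. Its rank is at most $kn^h$, which is at most $K$ for large $N$.

Now $\sigma_{K+1}(X^y/\omega)\le\|X^y/\omega-\Lambda^*\|$ and $\|\hat\Lambda^y-\Lambda^*\|_F\le(3K)^{1/2}\|\hat\Lambda^y-\Lambda^*\|$. The first claim follows from (7), which applies because $K\ll N/R\le C$. The array of errors is exchangeable in rows and in columns, so Markov's inequality gives the other claims. ∎

Extend the rows and columns to infinite random samples. We use the following fact three times: if infinitely many events have the same probability, and at most a fixed number of them can occur together, then that probability is zero.

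**Lemma S7.** *With probability one a certificate exists, and every certificate satisfies (3).*

*Proof.* We first show that $P_{11},P_{12},\dots$ satisfy no polynomial relation involving the selection factors and the other rows. Let $\mathbb F$ be the countable field generated by the coordinates of all the $c_l^y$ and by all the $\Lambda^y_{il}$ with $i\ge2$. Condition on $s_1$, on all columns and on all rows but the first. This fixes $\mathbb F$ and leaves $a_1$ with a density. The shifts $b_l+x_{1l}^{\mathrm T}\beta$ are almost surely linearly independent over the rationals. By Lemma S2(ii), each nonzero polynomial over $\mathbb F$ in the $P_{1l}$ is a nonzero analytic function of $a_1$. So the $P_{1l}$ are almost surely algebraically independent over $\mathbb F$.

Let $\mathbb F'$ be obtained by adjoining the $2k$ coordinates of $r_1^0$ and $r_1^1$ to $\mathbb F$. Split the columns into consecutive blocks of length $m$. If the $P_{1l}$ are algebraically dependent over $\mathbb F'$ within each of $n$ blocks, then comparing transcendence degrees gives $nm\le n(m-1)+2k$. So at most $2k$ blocks are dependent. Permuting the columns changes neither $\mathbb F'$ nor the distribution, so each block is dependent with the same probability, which must be zero. Hence almost surely $P_{11},\dots,P_{1m}$ are algebraically independent over $\mathbb F'$ for every $m$.

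Now let $(m,T)$ be a certificate. The space $\mathcal L$ is the common kernel of linear functionals $\ell$ with coefficients in $\mathbb F$. For each of them,
$$
p\mapsto\ell\Bigl\{\bigotimes_{l=1}^m\bigl(1,\pi^1_{1l}p_l,\pi^0_{1l}(1-p_l)\bigr)\Bigr\}
$$
is a polynomial over $\mathbb F'$ that vanishes at $(P_{11},\dots,P_{1m})$. It is therefore identically zero. Differentiating in $p_1$ shows that $\pi^1_{11}w^1-\pi^0_{11}w^0\in\mathcal L$. Thus
$$
\pi^1_{11}\,\mathrm{dist}(w^1,\mathcal L)=\pi^0_{11}\,\mathrm{dist}(w^0,\mathcal L)>0,
$$
and (3) follows from (1).

It remains to find a certificate. By (1) we have $\Lambda^1\pi^0+\Lambda^0\pi^1=\pi^1\pi^0$ in every cell. So the vectors
$$
u_l=(\Lambda^1_{1l}c_l^0,\ \Lambda^0_{1l}c_l^1,\ c_l^1\otimes c_l^0)\in\mathbb R^{2k+k^2}
$$
are all orthogonal to $\xi=(r_1^0,r_1^1,-r_1^1\otimes r_1^0)$. At most $2k+k^2$ of them lie outside the span of the others. By exchangeability, $u_1$ almost surely lies in the span of $u_2,u_3,\dots$. Choose a basis $u_{l_1},\dots,u_{l_g}$ of this span with indices at least 2, and let $m$ be the largest index.

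The vector $u^*=(c_1^0,0,0)$ is outside this span because $\xi^{\mathrm T}u^*=\pi^0_{11}>0$. So some minor of order $g+1$ of $(u^*,u_{l_1},\dots,u_{l_g})$ is nonzero, while the same minor of $(u_1,u_{l_1},\dots,u_{l_g})$ is zero. The latter minor is affine in each pair $(\Lambda^1_{1l},\Lambda^0_{1l})$. It therefore equals $\ell(v_1)$ for a linear functional $\ell$ whose coefficients depend only on the $c_l^y$. Its derivative in $\Lambda^1_{11}$ is the former minor. Hence $\ell(v_1)=0$ and $\ell(w^1)\ne0$.

There are countably many choices of indices and minor, and each defines a functional $\ell$ that does not depend on the rows. For each one, at most $3^m$ rows $i$ have $\ell(v_i)=0$ while $v_i$ lies outside the span of the other $v_{i'}$ with $\ell(v_{i'})=0$. By exchangeability of the rows, row 1 is almost surely not such a row for any of these functionals. So $v_1$ lies in the span of finitely many independent $v_i$ with $i\ge2$ and $\ell(v_i)=0$. That span does not contain $w^1$, because $\ell(w^1)\ne0$. ∎

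*Proof of Theorem 3.* A pair is a certificate exactly when $\varsigma(v_T,v_1)=0<\varsigma(v_T,w^1)$. By Lemma S7 the position of the first certificate is almost surely finite. Its distribution, and the joint distribution of all the exact quantities tested, do not depend on $N$.

By Lemma S6, any fixed finite set of the quantities in (4) has error $O_p(\delta_N)$. Since $\delta_N\ll\delta_N^{1/2}\to0$, each of them is correctly classified as zero or positive with probability tending to one. The search therefore stops at the first certificate with probability tending to one.

At a certificate $v_T$ has full column rank and the denominator of (3) is positive. So (3) is locally Lipschitz there in the entries of $\Lambda$, and the error is $O_p(\delta_N)$. The search uses $O_p(1)$ entries of $\hat\Lambda$, each costing $O(K)$. The cost of computing the factors of $\hat\Lambda$ follows from the description of (7).

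For the lower bound, reveal $\beta$ and all effects except $a_1$. The Fisher information in one probit response is bounded. So shifting $a_1$ by $t$ changes the distribution of the data by $O(t^2N/R)$ in squared Hellinger distance. Take $t$ to be a small multiple of $(R/N)^{1/2}$, so that the change in total variation is at most $1/4$. The shift changes the density of $a_1$ by $o(1)$ in $L^1$. An estimator within $t/3$ of $a_1$ with probability tending to one would then also be within $t/3$ of $a_1+t$ with probability at least $3/4-o(1)$, which is impossible. Since $\Phi^{-1}$ is locally Lipschitz, the same bound applies to $P_{11}$. ∎

*Proof of Theorem 4.* Condition on the first three columns. A vector $q$ is in the null space of the population second moment matrix of the six products $\Lambda^1_{il}\Lambda^0_{im}$ exactly when
$$
\sum_{l\ne m}q_{lm}c_l^1c_m^0P_{il}(1-P_{im})=0
$$
almost surely. By Lemma S2(ii), this holds exactly when the matrix $(q_{lm}c^1_lc^0_m)$ is antisymmetric with zero row sums. Such $3\times3$ matrices form a space of dimension one. Let $q$ be a unit null vector.

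The sample second moment matrix of the exact products has the same null vector and converges to the population matrix. By Lemma S6, using $\hat\Lambda$ changes it by $O_p(\delta_N)$. Hence $\hat q=\pm q+O_p(\delta_N)$, and the sign does not affect the estimator.

With $q$ and $\Lambda$ in place of their estimates,
$$
U_i=\gamma\, r_i^1r_i^0(P_{i3}-P_{i2})P_{i1},\qquad V_i=\gamma\, r_i^1r_i^0(P_{i3}-P_{i2})(1-P_{i1}),
$$
where $\gamma\ne0$ depends only on the columns. So $U_i/(U_i+V_i)=P_{i1}$. The denominator is bounded away from zero uniformly in $i$. This follows from condition 2, the bound $|\eta_{ij}|\le L$, and the fact that $\eta_{i3}-\eta_{i2}$ is a nonzero constant.

It follows that $|\hat\eta_{i1}-\eta_{i1}|\le O_p(1)(\xi_i+\delta_N)$ uniformly in $i$, where $\xi_i$ is the largest error in the six entries of $\hat\Lambda$ used for row $i$. The same argument applies to $\hat\eta'_{1j}$. Since $\eta_{ij}=\eta_{i1}+\eta_{1j}-\eta_{11}$, Lemma S6 shows that the reconstructed table has mean square error $O_p(\delta_N^2)$.

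As in step 4 of §S2, $\hat\theta$ is then within $O_p(\delta_N)$ of the estimate computed from the true $\eta$. That estimate has error $O_p(C^{-1/2})$, and $1/C\le R/N$. ∎
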